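\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\G}{{\bf G}}
\newcommand{\F}{{\bf F}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\Refine}{\textsc{Refine}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Corrected Rabin Reward Theorem for Control Synthesis of Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sadigh, Kim, Coogan, Sastry and Seshia that maximizing a discounted reward built from a Rabin pair yields a policy satisfying a linear temporal logic (LTL) specification with probability one whenever such a policy exists. As Hahn \emph{et al.} showed, the printed statement is false, so it cannot be proved as it stands. We prove two corrected forms. The first keeps the original algorithm and makes the missing hypotheses explicit. The second keeps the original hypothesis, parameter quantifiers and conclusion in full, and changes the algorithm by repeating the optimization and combining the resulting policies. Both follow from a single pigeonhole estimate, which also gives an explicit penalty. Three small case studies show why the corrections are needed.
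\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov decision processes (MDPs) are a standard model for control under uncertainty, and LTL is a standard language for long-run requirements such as surveillance and stability. Most learning algorithms, however, maximize a discounted reward. Sadigh \emph{et al.}~\cite{Sadigh} connected the two by composing the MDP with a Rabin automaton, rewarding the good states of one acceptance pair and penalizing its bad states. Their main theorem asserts that, for a suitable pair and all sufficiently large penalties and discount factors, reward maximization achieves the specification with probability one if any policy does.

Hahn \emph{et al.}~\cite{Hahn19} gave two counterexamples to this assertion, and later proved a general impossibility result for memoryless translations of Rabin conditions into rewards~\cite{Hahn22}. Subsequent guarantees rest on other constructions. The reduction in~\cite{Hahn19} adds a randomly entered target state, and relies on a theorem that certain limit-deterministic B\"uchi automata are suitable for MDPs. Bozkurt \emph{et al.}~\cite{Bozkurt} keep Rabin automata, but use three state-dependent discount factors that tend to one at different rates. Le \emph{et al.}~\cite{Le} use average rewards and a reward machine that records the transitions seen so far. Oura \emph{et al.}~\cite{Oura} argue along the lines of~\cite{Sadigh} and obtain satisfaction with positive probability.

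We keep the product MDP, the three reward values and the single discount factor of~\cite{Sadigh}. Our argument uses only the \emph{sign} of the utility. If the penalty is large, no bad state is visited infinitely often from a state of positive utility. One application of the pigeonhole principle proves this, and it replaces the block decomposition, case analysis and coupled inequalities of the original argument. Theorem~\ref{thm:one} deduces a guarantee for the unmodified algorithm. Theorem~\ref{thm:two} deduces the full guarantee claimed in~\cite{Sadigh} for an algorithm that optimizes repeatedly. Its proof needs no limit in the discount factor, no return-time estimate and no average-reward theory.

The idea that a large penalty excludes bad recurrent states belongs to~\cite{Sadigh}. Our repetition is a reward-based version of the classical algorithm for almost-sure B\"uchi objectives, which repeatedly discards states that cannot reach the target; see~\cite{CJS}. Treating the pairs separately and then reaching the union of their winning sets is also standard~\cite{Baier,Bozkurt}. Our contribution is the two corrected statements and their short common proof.

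Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:formal} and~\ref{sec:repeat} state the two theorems, Section~\ref{sec:cases} presents the counterexamples, and Section~\ref{sec:conclusion} concludes. The Appendix contains the complete proofs.

\section{Preliminaries}
\label{sec:prelim}

LTL formulas are built over a finite set $\Pi$ of atomic propositions. We write $\G$ for ``always'' and $\F$ for ``eventually''.

\begin{definition}
A \emph{deterministic Rabin automaton} (DRA) has a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times2^\Pi\to Q$, and pairs $(G_i,B_i)$ of subsets of $Q$, for $1\le i\le n_F$. It accepts a word if, for some $i$, its run visits $G_i$ infinitely often and $B_i$ finitely often.
\end{definition}

The words satisfying an LTL formula $\phi$ are exactly those accepted by some DRA~\cite{Baier}. We fix any such DRA.

\begin{definition}
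A \emph{labeled MDP} $\mdp$ has a finite state set $S$, an initial state $s_0$, a finite nonempty set of actions at each state, transition probabilities $P(s,a,s')$, and a labeling $L:S\to2^\Pi$. A \emph{policy} chooses an available action as a function of the states seen so far.
\end{definition}

In a finite Markov chain, $y$ is \emph{reachable} from $x$ if a path of positive probability, possibly of length zero, leads from $x$ to $y$. A set is \emph{closed} if no state outside it is reachable from it. A state $x$ is \emph{recurrent} if it is reachable from every state reachable from $x$. In that case, the states reachable from $x$ form a \emph{recurrent class}. We use two textbook facts~\cite{Durrett}.
\begin{itemize}
\item[(F1)] Almost surely, the states visited infinitely often form a recurrent class. The classes that occur with positive probability are exactly those reachable from the starting state.
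\item[(F2)] The expected number of visits to a state that is not recurrent is finite.
\end{itemize}

\section{Synthesis through Reward Maximization}

\subsection{Problem Formulation}
\label{sec:formal}

We seek a policy under which the label sequence of $\mdp$ satisfies $\phi$ with probability one. The setting is that of~\cite{Sadigh}.

\begin{definition}
The \emph{product MDP} has state set $X=S\times Q$ and initial state $x_0=(s_0,q_0)$. An action $a$ available at $s$ moves $(s,q)$ to $(s',\delta(q,L(s)))$ with probability $P(s,a,s')$. The acceptance pairs are $(\good_i,\bad_i)=(S\times G_i,S\times B_i)$.
\end{definition}

A \emph{stationary policy} $\pi$ assigns an available action to each product state. It induces a Markov chain on $X$ with matrix $P_\pi$, and a finite-memory policy on $\mdp$. As in~\cite{Sadigh}, when we assume that some policy satisfies $\phi$ with probability one, we take it to be stationary. This loses nothing, because in a finite MDP the maximum probability of a Rabin condition is attained by a deterministic stationary policy~\cite{CdAH}.

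\begin{definition}
Fix $w_G>0$, $w_B<0$ and $0<\gamma<1$. For any pair $(\good,\bad)$ of subsets of $X$, the \emph{reward} $W$ equals $w_B$ on $\bad$, $w_G$ on $\good\setminus\bad$, and $0$ elsewhere. The \emph{utility} of a stationary policy is the vector
\begin{equation}
U_\pi=\sum_{n\ge0}\gamma^nP_\pi^nW .
\end{equation}
The policy $\pi$ is \emph{optimal} for the pair if $U_\pi(x)\ge U_\sigma(x)$ for every state $x$ and every stationary policy $\sigma$.
\end{definition}

An optimal policy always exists~\cite[Ch.~6]{Puterman}. We can now state the assertion to be corrected.

\begin{claim}[Theorem~1 of~\cite{Sadigh}; false in general]
If some policy satisfies $\phi$ with probability one, then there are $i$, $\gamma^*<1$ and $w_B^*<0$ such that, whenever $\gamma\ge\gamma^*$ and $w_B\le w_B^*$, every optimal policy for $(\good_i,\bad_i)$ satisfies $\phi$ with probability one.
\end{claim}

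\begin{definition}
A stationary policy \emph{wins} $(\good,\bad)$ from $x$ if its run from $x$ almost surely visits $\good$ infinitely often and $\bad$ finitely often. The state $x$ is \emph{winning} if such a policy exists. It is a \emph{trap} if it is not winning, although some stationary policy never visits $\bad$ from $x$.
\end{definition}

By (F1), a policy wins from $x$ exactly when every recurrent class reachable from $x$ meets $\good$ and avoids $\bad$. A trap is a state at which failure can go unpenalized.

Let $N=|X|$, and let $p>0$ be any lower bound on the nonzero transition probabilities. We use the parameter range
\begin{equation}
\label{eq:range}
\tfrac12\le\gamma<1,\qquad w_B\le w_B^*:=-N(2/p)^{2N}w_G .
\end{equation}
The following proposition is the only estimate we need.

\begin{prop}
\label{prop:sign}
Assume~\eqref{eq:range}. For any pair $(\good,\bad)$ and any stationary policy $\pi$, if $U_\pi(x)>0$, then every recurrent class reachable from $x$ avoids $\bad$. If $U_\pi$ is also positive on these classes, then $\pi$ wins from $x$.
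\end{prop}

The proof is in Appendix~\ref{app:sign}. Our first theorem applies it to the unmodified algorithm.

\begin{thm}
\label{thm:one}
Suppose that $x_0$ is winning for $(\good_i,\bad_i)$. For every $w_B\le w_B^*$ there is $\gamma^*<1$ such that, for all $\gamma\in[\gamma^*,1)$, an optimal policy for this pair wins it from $x_0$ if and only if no trap is reachable from $x_0$ under that policy. In particular, if the pair has no traps, every optimal policy satisfies $\phi$ with probability one.
\end{thm}

Appendix~\ref{app:one} gives the proof. The point is that, for $\gamma$ near one, the optimal utility is positive at every winning state.

Theorem~\ref{thm:one} includes the case that the argument in~\cite{Sadigh} addresses. That argument starts from a proposition, given without proof, by which a single pair accepts \emph{all} recurrent classes of the satisfying policy. When this holds, every state is winning for that pair, so there are no traps. That argument also chooses the penalty first and the discount factor second, as Theorem~\ref{thm:one} does.

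\subsection{Synthesis through Repeated Optimization}
\label{sec:repeat}

To dispense with all extra hypotheses, we penalize the states of nonpositive utility and optimize again. Algorithm~\ref{alg} does this for each pair, and then once more to steer the system into the sets so obtained. It consults the model only by asking for an optimal policy and the set on which its utility is positive. Any exact optimizer may be used, with ties broken arbitrarily.

\begin{algorithm}[ht]
\caption{Repeated Reward Maximization}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Subroutine} $\Refine(\good,\bad)$:
\LOOP
\STATE $\pi\leftarrow$ any optimal policy for $(\good,\bad)$
\STATE $V\leftarrow\{x\in X: U_\pi(x)>0\}$
\STATE \textbf{if} $V\cup\bad=X$ \textbf{then return} $(\pi,V)$
\STATE $\bad\leftarrow\bad\cup(X\setminus V)$
\ENDLOOP
\STATE \textbf{Main:}
\STATE $(\pi_i,V_i)\leftarrow\Refine(\good_i,\bad_i)$ for $i=1,\dots,n_F$
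\STATE $T\leftarrow V_1\cup\dots\cup V_{n_F}$
\STATE $(\pi_0,V_0)\leftarrow\Refine(T,\emptyset)$
\STATE \textbf{Output:} the policy that follows $\pi_0$ until the state first lies in $T$, takes the least $i\ge1$ with that state in $V_i$, and follows $\pi_i$ from then on.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:two}
Let $\mdp$ be any labeled MDP and $\phi$ any LTL formula. For all $\gamma$ and $w_B$ in the range~\eqref{eq:range}, Algorithm~\ref{alg} stops after at most $(n_F+1)(N+1)$ optimizations. If some policy satisfies $\phi$ with probability one, then so does the output.
\end{thm}

Appendix~\ref{app:two} gives the proof, and shows that the output can be made stationary. Informally, when $\Refine$ stops, every unpenalized state has positive utility, so both parts of Proposition~\ref{prop:sign} apply. Moreover, a state from which one can win without incurring a penalty is never penalized along the way.

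\section{Case Studies}
\label{sec:cases}

Theorem~\ref{thm:one} departs from the Claim in three ways: one pair must suffice, traps must be avoided, and $\gamma^*$ depends on $w_B$. Each example below refutes the Claim and shows that one of these changes cannot be dropped, even if the other two are kept. The first two are variants of Examples~1 and~2 of Hahn \emph{et al.}~\cite{Hahn19}. We know of no earlier source for the third.

Throughout, the automaton remembers the last label: $Q=2^\Pi$, $q_0=\emptyset$ and $\delta(q,\ell)=\ell$. The label at time $n$ therefore determines the reward at time $n+1$.

\subsection{A Specification That Needs Two Pairs}

Let $\phi=\F\G\,c\vee\F\G\,\neg c$. The first pair has good state $\{c\}$ and bad state $\emptyset$, and the second reverses these roles. From $s_0$ the system moves to $u$ or $v$, each with probability $1/2$. At $u$ the controller may stay or step to $u'$, which leads back to $u$. The same holds for $v$ and $v'$. The proposition $c$ holds only at $u$ and $v'$. Always staying satisfies $\phi$. Neither pair has a trap, since every state that is not bad is good.

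For the first pair, staying at $(v,\emptyset)$ earns the lowest reward forever, so stepping to $v'$ is strictly better. Under an optimal policy, a run that enters $v$ therefore visits both $v$ and $v'$ infinitely often, which violates $\phi$. The second pair fails in the same way at $(u,\{c\})$. This happens for all parameter values.

\subsection{A Single Pair with a Trap}

Let $\phi=\G\F\,g\wedge\F\G\,\neg b$. There is one pair, whose good states are the labels containing $g$ and whose bad states are those containing $b$. In this example $b$ never holds. The initial state is unlabeled and has two actions. The first enters a deterministic cycle consisting of an unlabeled state followed by a $g$-state. The second leads, with equal probabilities, to an absorbing $g$-state or an absorbing unlabeled state. The latter gives a trap.

Only the first action satisfies $\phi$ with probability one. Its utility is the left side of
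\begin{equation}
\frac{\gamma^3w_G}{1-\gamma^2}<\frac{\gamma^2w_G}{2(1-\gamma)},
\end{equation}
and the utility of the second action is the right side. The second action is thus optimal for all parameter values.

\subsection{A Penalty That Must Be Paid Once}

Keep the preceding formula and automaton. At the unlabeled initial state, the controller may wait, or move to a $b$-state that leads to an absorbing $g$-state. Every product state is winning. Waiting forever violates $\phi$ and has utility $0$, whereas moving has utility
\begin{equation}
\gamma^2\Big(w_B+\frac{\gamma w_G}{1-\gamma}\Big).
\end{equation}
For each fixed $\gamma$, this is negative once $w_B$ is sufficiently negative. Hence no single $\gamma^*$ serves all $w_B\le w_B^*$, however $w_B^*$ is chosen.

\section{Conclusion}
\label{sec:conclusion}

The Rabin reward theorem of~\cite{Sadigh} fails as printed, for three independent reasons. One elementary estimate gives a guarantee for the original algorithm under corrected hypotheses, and the full intended guarantee for a repeated version of it.

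Like the original claim, our results concern exact optimization, and Algorithm~\ref{alg} also needs the exact signs of the utilities. We make no claim about learning from finitely many samples. It would be useful to determine how much approximation the algorithm tolerates, and when a much smaller penalty suffices.

\appendix

\subsection{Proof of Proposition~\ref{prop:sign}}
\label{app:sign}

\begin{proof}
Put $D=\sum_{n\ge0}(\gamma P_\pi)^n$, so that $U_\pi=DW$. The entries of $D$ are nonnegative, and each row sums to $1/(1-\gamma)$.

Suppose that a recurrent state $b\in\bad$ is reachable from $x$. By the pigeonhole principle, some $y$ has $D(b,y)\ge1/(N(1-\gamma))$. Then $y$ is reachable from $b$, so $b$ is reachable from $y$. Let $j,k<N$ be the lengths of shortest paths from $x$ to $b$ and from $y$ to $b$. The matrix $(\gamma P_\pi)^jD(\gamma P_\pi)^k$ is a tail of the series for $D$, so it is entrywise at most $D$. Hence
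\[
D(x,b)\ge(\gamma p)^jD(b,y)(\gamma p)^k\ge\frac{(p/2)^{2N}}{N(1-\gamma)} .
\]
Since $W(b)=w_B<0$ and every reward is at most $w_G$,
\[
(1-\gamma)U_\pi(x)\le w_G+w_B\frac{(p/2)^{2N}}{N}\le0 .
\]
This proves the first assertion. For the second, a recurrent class is closed, so it must meet $\good$ if the utility is positive on it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{app:one}

\begin{proof}
Fix $w_B\le w_B^*$. Suppose that $\sigma$ wins from $x$. Its expected number of visits to $\good_i\setminus\bad_i$ is infinite. Its expected number of visits to $\bad_i$ is finite, by (F1) and (F2). By monotone convergence, $U_\sigma(x)\to+\infty$ as $\gamma\uparrow1$. Since $X$ is finite, there is $\gamma^*\in[\frac12,1)$ such that, for $\gamma\ge\gamma^*$, every optimal policy $\pi$ has $U_\pi>0$ at every winning state, including $x_0$.

By Proposition~\ref{prop:sign}, the recurrent classes of $\pi$ reachable from $x_0$ avoid $\bad_i$. Each of their states is therefore winning or a trap. If $\pi$ reaches no trap, then $U_\pi$ is positive on these classes, and $\pi$ wins from $x_0$ by the same proposition. Conversely, a policy that wins from $x_0$ wins from every state it reaches, so it reaches no trap.
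\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\begin{proof}
Every round of $\Refine$ except the last enlarges the penalized set, so a call takes at most $N+1$ rounds. The result $(\pi,V)$ of $\Refine(\good,\bad)$ has two properties.

\smallskip
\emph{(a) The policy $\pi$ wins $(\good,\bad)$ from every $x\in V$.}
Let $\bad'\supseteq\bad$ be the final penalized set. By Proposition~\ref{prop:sign}, the recurrent classes reachable from $x$ avoid $\bad'$. They lie in $V$, because $V\cup\bad'=X$. By the second part of the proposition, $\pi$ wins $(\good,\bad')$, and hence $(\good,\bad)$, from $x$.

\smallskip
\emph{(b) Let $K$ be disjoint from $\bad$. If, under some stationary policy $\sigma$, the set $K$ is closed and $\good$ is reachable from each of its states, then $K\subseteq V$.}
In any round in which $K$ is unpenalized, $\sigma$ collects no negative reward from a state of $K$, and collects a positive reward with positive probability. The optimal utility is then positive on $K$, so $K$ stays unpenalized. By induction, it is positive on $K$ in the last round.

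\smallskip
Now let $\bar\pi$ satisfy $\phi$ with probability one. By (F1), each recurrent class of $\bar\pi$ reachable from $x_0$ meets $\good_i$ and avoids $\bad_i$ for some $i$, which may depend on the class. By~(b), the class lies in $V_i\subseteq T$. Thus the states reachable from $x_0$ under $\bar\pi$ form a closed set from each of whose states $T$ is reachable. Applying~(b) to $\Refine(T,\emptyset)$ gives $x_0\in V_0$.

By~(a), $\pi_0$ reaches $T$ from $x_0$ almost surely, and the policy $\pi_i$ selected there wins $(\good_i,\bad_i)$. A finite prefix of the product run does not affect acceptance, so the output satisfies $\phi$ with probability one.
\end{proof}

\begin{remark}
To obtain a stationary output, let $C_i$ be the set of states reachable from $V_i$ under $\pi_i$, and order the indices as $1,\dots,n_F,0$. At each $x\in\bigcup_iC_i$, play $\pi_i(x)$ for the first $i$ with $x\in C_i$; play arbitrarily elsewhere. Since $C_i$ is closed under $\pi_i$, the index never moves later in this order along a run from $x_0\in V_0$. It is therefore constant on each reachable recurrent class $R$, which is then a recurrent class of $\pi_i$ reachable from $V_i$. If $i=0$, then $R$ meets $T$ by~(a), so one of its states has an earlier index, a contradiction. Hence $i\ge1$, and by~(a) the class $R$ meets $\good_i$ and avoids $\bad_i$.
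\end{remark}

\end{document}
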